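# Randomized confidence bounds with exact coverage for sums of bounded means, and for diagnostic tests without gold standard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a randomized lower confidence bound for the sum of the means of $m$ independent samples, assuming only known bounded ranges. It inverts an explicit test. Its coverage probability equals the nominal level for all sample sizes and all distributions, except at the two extreme values of the parameter.

If each sample has size at least two, the bound is uniformly most accurate up to a remainder in probability. For fixed $m$, level and nondegenerate distributions, and sample sizes of order $n$, this remainder is $O(1/n)$. For $m=1$ the bound is admissible. We also show that, at any level other than $1/2$, a one-sided linear hypothesis on a multinomial law has a uniformly most powerful unbiased test in large samples iff its coefficients take only two nonzero values.

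For two diagnostic tests without gold standard, the second being at least as specific as the first, we obtain admissible randomized bounds for the prevalence times the sensitivity gain, and for the sensitivity of the first test.

## 1. Main results and applications

### 1.1. Introduction and outline

Mattner and Mattner [12] reduce the comparison of two diagnostic tests with ordered specificities to two multinomial problems. One needs a lower confidence bound for a difference of two cell probabilities, and an upper one for a maximum of two ratios. They prove that admissibility carries over from these problems to the diagnostic ones. They do not exhibit an admissible bound, and for the second problem they resort to an ad hoc inequality. How well can such problems be solved?

We give an answer for randomized bounds, in a nonparametric model that also contains the two-sample problem and stratified sampling. One construction has exact coverage (Theorem 1.1) and comes within $O(1/n)$ of every competitor at every too small parameter value (Theorem 1.2). Exact optimality is in general impossible (Theorem 1.3). Theorem 1.4 returns to the diagnostic problems.

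For Bernoulli data, the randomized bound of Stevens [17] has exact coverage and is uniformly most accurate. Rounding bounded data at random to the ends of their range, as in [16], preserves exact coverage but in general loses efficiency by a constant factor. Conservative bounds that are efficient to first order are given in [15] and [11].

The closest predecessor is the bound of Gaffke [5]. Vlassis and Thomas [18] proved its validity, Ming et al. [14] showed it to be first order efficient but inadmissible, and Abraham [1] recommends it for multinomial data. In the Bernoulli case it is the Clopper–Pearson bound, whose law has atoms of order $n^{-1/2}$, so it cannot satisfy Theorem 1.2. Buehler bounds, such as the one of Lloyd and Moldovan [10] used in [12], are optimal only relative to a chosen ordering of the sample space. We know of no earlier bound for a bounded mean that has exact coverage together with an $O(1/n)$ remainder.

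Three ideas used below are not ours. Sums of centred observations, each multiplied by a function of the others, are the unbiased estimators of zero of Hoeffding [7]; compare the leave-one-out duality of Zhu and Duchi [19]. McCormack [13] studies unbiased multinomial tests by factorizing their power polynomials. Bounding a power loss by a product of two small factors is the method of [3].

Section 2 collects auxiliary results, Section 3 proves them, and Section 4 contains the proofs of the theorems.

### 1.2. Notation and conventions

A subscript "$+$" stands for summation, $y^+$ and $y^-$ are the positive and negative parts of a number $y$, and "ave" is an arithmetic mean. We write $\Phi$ for the standard normal distribution function and $e_y$ for a unit vector. The confidence level is $\beta\in\,]0,1[$, and
$$\alpha:=1-\beta,\qquad z:=\Phi^{-1}(\beta).$$
A *test* is a measurable $[0,1]$-valued function of the data, and its expectation is its *power*. It is *unbiased* if its power is at most $\alpha$ on the hypothesis and at least $\alpha$ on the alternative.

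### 1.3. Randomized confidence bounds and their comparison

All confidence bounds may depend on a random number $U$, uniform on $]0,1[$ and independent of the data. Otherwise our terms are those of [12]. A *lower $\beta$-confidence bound* $\underline\kappa$ for $\kappa$ satisfies $P_\vartheta(\underline\kappa\le\kappa(\vartheta))\ge\beta$ for all $\vartheta$. Another such bound $\tilde\kappa$ is *better* if
$$P_\vartheta(\tilde\kappa\ge t)\ge P_\vartheta(\underline\kappa\ge t)\qquad\text{for all }\vartheta\text{ and }t<\kappa(\vartheta).$$
A bound is *admissible* if every better bound gives equality throughout, and *uniformly most accurate* if it is better than all others. Upper bounds are treated by changing signs.

### 1.4. The construction

For $g=1,\dots,m$, let $x_g=(x_{g1},\dots,x_{gn_g})$ be an i.i.d. sample from an arbitrary law $Q_g$ on a known interval $[a_g,b_g]$ with $a_g<b_g$. The samples are independent. With $Q=(Q_1,\dots,Q_m)$ and $\mu_g$ the mean of $Q_g$, the parameter of interest is
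$$\kappa(Q):=\mu_+\in[a_+,b_+].$$
Other linear combinations are obtained by rescaling the data. Some restriction such as boundedness is necessary [2].

For a vector $v$, let $\mathrm u_j(v)$ be the average of all products of $j$ distinct coordinates, with $\mathrm u_0:=1$. Let $x_g^{(i)}$ be $x_g$ without its $i$th coordinate, and put
$$\Psi_{gi}(s):=e^{sc}\sum_{j=0}^{n_g-1}\frac{s^j}{j!}\,\mathrm u_j\big(x_g^{(i)}-c\big),\qquad c:=\begin{cases}a_g&\text{if }s\ge0,\\ b_g&\text{if }s<0.\end{cases}\tag{1}$$
For $I=(i_1,\dots,i_m)\in\mathcal I:=\prod_g\{1,\dots,n_g\}$, let $x_I:=\sum_gx_{gi_g}$ and $\Psi_I:=\prod_g\Psi_{gi_g}$. For $t\in\,]a_+,b_+[$ put
$$Z_I^{>}:=\int_0^\infty e^{-st}\Psi_I(s)\,ds,\qquad Z_I^{<}:=\int_{-\infty}^0e^{-st}\Psi_I(s)\,ds.$$
These integrals are positive and finite, and they reduce to finite sums. Our test and our bound are
$$\varphi_{\alpha,t}:=\alpha+\operatorname*{ave}_{I\in\mathcal I}\,(x_I-t)\min\{\alpha Z_I^{>},\,\beta Z_I^{<}\},\tag{2}$$
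$$\underline\kappa:=\sup\{t\in\,]a_+,b_+[\ :\ U<\varphi_{\alpha,t}\},\qquad\sup\emptyset:=a_+.\tag{3}$$

### 1.5. Main results

**Theorem 1.1.** *Let $m,n_1,\dots,n_m\ge1$.*

A. *The function $\varphi_{\alpha,t}$ is $[0,1]$-valued, continuous, nondecreasing in $\alpha$ and nonincreasing in $t$.*

B. *For every $Q$ and $t\in\,]a_+,b_+[$ there is a $\gamma>0$ with*
$$P_Q(\underline\kappa>t)=P_Q(\underline\kappa\ge t)=E_Q\varphi_{\alpha,t}=\alpha+(\kappa(Q)-t)\,\gamma.\tag{4}$$
*Hence $\underline\kappa$ is a lower $\beta$-confidence bound, and $P_Q(\underline\kappa\le\kappa(Q))=\beta$ whenever $a_+<\kappa(Q)<b_+$.*

C. *If $m=1$, then $\underline\kappa$ is admissible.*

The next theorem involves the largest possible influence of one observation on the estimator $\hat\kappa:=\sum_g\bar x_g$, and the variance of this estimator:
$$\delta:=\max_g\frac{b_g-a_g}{n_g},\qquad\sigma^2:=\sum_g\frac{\operatorname{Var}Q_g}{n_g}.$$

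**Theorem 1.2.** *There is a constant $C\ge1$, depending only on $m$ and $\beta$, such that the following holds whenever all $n_g\ge2$ and $\sigma>0$.*

A. *Let $a_+<t<\kappa(Q)$. Let a test $\tilde\varphi$ have power at most $\alpha$ at every $Q'$ such that $\kappa(Q')=t$ and each $Q'_g$ has the same null sets as $Q_g$. Then*
$$E_Q\tilde\varphi\le E_Q\varphi_{\alpha,t}+C\,\delta^2/\sigma^2.$$

B. *Every lower $\beta$-confidence bound $\tilde\kappa$ satisfies*
$$P_Q(\tilde\kappa\ge t)\le P_Q(\underline\kappa\ge t)+C\,\delta^2/\sigma^2\qquad\text{for all }t<\kappa(Q).$$

For one sample in $[0,1]$ the remainder is $C/(n\operatorname{Var}Q_1)$. The competitor may be tailored to $Q$ and $t$. We have not computed $C$, and we do not claim that the order of the remainder is the best possible.

Now let $\mathcal X$ be finite, and let $h\in\mathbb R^{\mathcal X}$ take values of both signs. Given multinomial counts $k$ with sample size $n$ and cell probabilities $q$, consider testing
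$$h\cdot q\le0\qquad\text{against}\qquad h\cdot q>0.\tag{5}$$
Let $\varphi^h$ be the test (2) applied to the $h$-values of the observations, with $m=1$, $[a_1,b_1]=[\min h,\max h]$ and $t=0$. It is unbiased by (4).

**Theorem 1.3.** A. *A level $\alpha$ test for (5) that is at least as powerful as $\varphi^h$ on the whole alternative has the same power function as $\varphi^h$.*

B. *If $h$ takes only two distinct nonzero values, then $\varphi^h$ is uniformly most powerful unbiased for every $n$.*

C. *If $h$ takes at least three distinct nonzero values and $\beta\ne1/2$, then for all sufficiently large $n$ there is no uniformly most powerful unbiased test for (5).*

Part B only identifies $\varphi^h$ with the classical conditional sign test. Since a uniformly most powerful test is unbiased, Part C shows that the remainder in Theorem 1.2 A cannot be dropped.

### 1.6. Application to two diagnostic tests without gold standard

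Two dichotomous tests are applied to each of $n$ specimens whose true states are unobserved. Let $\mathcal X=\{00,01,10,11\}$, with the result of the first test written first. The *restricted latent class model* of [12] assumes only that the second test is at least as specific as the first.

Call the prevalence times the difference of the sensitivities, second minus first, the *gain*. By Lemmas 2.10 and 2.14 of [12], the smallest gain and the largest sensitivity of the first test compatible with $q$ are attained, and equal
$$\Delta(q):=q_{01}-q_{10},\qquad S(q):=\frac{q_{1+}}{q_{1+}+q_{01}}\vee\Big(\frac{q_{11}}{(q_{+1}-q_{10})^+}\wedge1\Big),$$
with $0/0:=1$. Define $h^s$ for $s\in\,]0,1[$ by
$$h^s_{01}:=s,\qquad h^s_{00}:=0,\qquad h^s_{11}:=s-1,\qquad h^s_{10}:=-\max\{s,1-s\}.$$
Clearing fractions in each of the two terms of $S(q)$ gives
$$S(q)\ge s\quad\text{iff}\quad h^s\cdot q\le0.\tag{6}$$
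So the level sets of $S$ are bounded by hyperplanes.

Let $\underline\Delta$ be the bound (3) for the scores $1,0,0,-1$ of the cells $01,00,11,10$, with range $[-1,1]$. Let
$$\overline S:=\inf\{s\in\,]0,1[\ :\ U<\varphi^{h^s}\},\qquad\inf\emptyset:=1.$$

**Theorem 1.4.** *Let $n\ge1$.*

A. *In the restricted latent class model, $\underline\Delta$ is an admissible lower $\beta$-confidence bound for the gain, and $\overline S$ is an admissible upper $\beta$-confidence bound for the sensitivity of the first test.*

B. *We have $P_q(\underline\Delta\le\Delta(q))=\beta$ if $|\Delta(q)|<1$, and $P_q(\overline S\ge S(q))=\beta$ if $0<S(q)<1$.*

C. *Let $\tilde\Delta$ and $\tilde S$ be any competing $\beta$-confidence bounds, and let $C$ be the constant of Theorem 1.2 for $m=1$. Then*
$$P_q(\tilde\Delta\ge t)\le P_q(\underline\Delta\ge t)+\frac{4C}{n\,(q_{01}+q_{10}-\Delta(q)^2)}\qquad\text{for }t<\Delta(q),$$
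$$P_q(\tilde S\le s)\le P_q(\overline S\le s)+\frac{4C}{n\operatorname{Var}_qh^s}\qquad\text{for }S(q)<s<1.$$

By formula (10) below, $\overline S$ does not depend on the number $k_{00}$ of double negatives. For a study in several populations with known weights, Theorems 1.1 and 1.2 apply to the weighted sum of their values of $\Delta$.

### 1.7. Example: Diagnosing toxigenic Clostridium difficile

The data of [12] have $k_{01}=20$, $k_{11}=22$ and $k_{10}=4$. Let $\beta=0.95$. In the notation of Subsection 2.3, numerical integration gives $J^{<}/(J^{<}+J^{>})\approx0.047$ at $k-e_{01}$ for $s=0.76$, and $\approx0.06$ at $k-e_{10}$ for $s=0.70$. By Lemma 2.5 B,
$$0.70\le\overline S\le0.76$$
for every value of $U$. The bound reported in [12] is $0.83$, or $0.79$ if the prevalence is assumed to be at most $0.15$.

A reader who objects to randomization may use the conservative bound $\inf\{s:\varphi^{h^s}=1\}\ge\overline S$. Here it is also at most $0.76$.

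## 2. Auxiliary results on the test

*Reflection* means replacing $x_{gi}$, $[a_g,b_g]$, $t$, $\alpha$ by $-x_{gi}$, $[-b_g,-a_g]$, $-t$, $\beta$. It interchanges $Z^{>}$ and $Z^{<}$ and turns $\varphi$ into $1-\varphi$. The test is unchanged if data, ranges and $t$ are translated or positively rescaled together.

### 2.1. Monotonicity

Arrange each sample in nondecreasing order, and order $\mathcal I$ coordinatewise. For $s\ge0$ put
$$M_g(s):=\operatorname*{ave}_i\Psi_{gi}(s),\qquad R_g(s):=e^{sa_g}\frac{s^{n_g-1}}{(n_g-1)!}\prod_i(x_{gi}-a_g),\qquad M(s):=e^{-st}\prod_gM_g(s).$$

**Lemma 2.1.** *If $i\le i'$, then $\Psi_{gi'}/\Psi_{gi}$ is nonincreasing on $[0,\infty[$, and hence at most $1$ there. For $s\ge0$,*
$$\operatorname*{ave}_I\,(x_I-t)e^{-st}\Psi_I(s)=M'(s)+e^{-st}\sum_gR_g(s)\prod_{g'\ne g}M_{g'}(s)\ \ge\ M'(s).\tag{7}$$

**Lemma 2.2.** A. *For every increasing set $B\subseteq\mathcal I$, the quantity*
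$$F_B:=\operatorname*{ave}_I\,1_B(I)\big(1+(x_I-t)Z_I^{>}\big)$$
*is nonnegative and nonincreasing in $t$.*

B. *Theorem 1.1 A holds.*

### 2.2. Comparison with the normal approximation

Write $\langle s\rangle:=\min\{s^2,|s|\}$. Let $n\ge2$ and $b-a\le n$. Let $v$ be a vector of $n-1$ or $n$ points of $[a,b]$, with mean $\bar v$, and let $w:=n^{-2}\sum_j(v_j-\bar v)^2$. For $s\ge0$ and $r>0$ put
$$\Pi(s,r):=1\{r\ge s(\bar v-a)\}\prod_j\Big(1+\frac{s(v_j-\bar v)}r\Big),\qquad\omega(r):=\begin{cases}1&\text{if }r\le2n,\\ e^{r/12}&\text{if }r>2n.\end{cases}$$
Let $\Gamma$ have the gamma law with shape $n$ and scale $1$.

**Lemma 2.3.** *We have $w\le\bar v-a\le n$ and $E[\omega(\Gamma);\Gamma>2n]\le1$. With absolute constants $c,C>0$,*
$$0\le\Pi(s,r)\le\omega(r)\,e^{-w\langle s\rangle/12},\tag{8}$$
$$\big|E\,\Pi(s,\Gamma)-e^{-ws^2/2}\big|\le C\,s\,e^{-cw\langle s\rangle}.\tag{9}$$

**Lemma 2.4.** *Let $\delta=1$ and all $n_g\ge2$. Put $D:=\hat\kappa-t$ and $W:=\sum_gn_g^{-2}\sum_i(x_{gi}-\bar x_g)^2$. There are constants $C_1,C_2$, depending only on $m$ and $\beta$, such that for $W\ge C_2$,*
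$$\varphi_{\alpha,t}\le C_2/W\quad\text{if }D\le z\sqrt W-C_1,\qquad\quad1-\varphi_{\alpha,t}\le C_2/W\quad\text{if }D\ge z\sqrt W+C_1.$$

### 2.3. The case of one multinomial sample

Let $h$ be as in (5). Choose cells, called $1$ and $3$, with $h_1=b:=\max h$ and $h_3=a:=\min h$. For a vector $j$ of counts put $L_j(\lambda):=\prod_y(1+\lambda h_y)^{j_y}$ and
$$J^{>}(j):=\int_0^{-1/a}L_j(\lambda)\,d\lambda,\qquad J^{<}(j):=\int_{-1/b}^0L_j(\lambda)\,d\lambda,\qquad N:=\alpha J^{>}-\beta J^{<}.$$
Sums over $y$ below extend over the cells with $k_y>0$.

**Lemma 2.5.** A. *The number $N(j)$ increases strictly when the value of one observation is increased within $[a,b]$. We have*
$$\varphi^h(k)=\alpha L_k(-1/a)-\sum_yk_yh_y\,N(k-e_y)^+\tag{10}$$
$$\phantom{\varphi^h(k)}=1-\beta L_k(-1/b)-\sum_yk_yh_y\,N(k-e_y)^-.\tag{11}$$

B. *If $j_+=n-1$, then $\varphi^h(j+e_1)=1$ iff $N(j)\ge0$, and $\varphi^h(j+e_3)=0$ iff $N(j)\le0$.*

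**Lemma 2.6.** *Let $h$ be injective, and let a test $\tilde\varphi\ne\varphi^h$ based on the counts have power $\alpha$ wherever $h\cdot q=0$. Then $\tilde\varphi$ has smaller power than $\varphi^h$ at some $q$ with $h\cdot q>0$.*

**Lemma 2.7.** *Let $\mathcal X=\{1,2,3\}$, $h_1>h_2>h_3$ and $\beta\ne1/2$. For every sufficiently large $n$ there is a vector $r$ of counts with $r_+=n-2$ such that*
$$\varphi^h(r+e_1+e_2)<1,\quad\varphi^h(r+2e_3)<1,\quad\varphi^h(r+e_1+e_3)>0,\quad\varphi^h(r+2e_2)>0.$$

## 3. Proofs for Section 2

**Proof of Lemma 2.1.** Drop the index $g$ and write $y_j:=x_j-a$. Expanding the product below shows that, for $s\ge0$,
$$\Psi_i(s)=\frac{e^{sa}}{(n-1)!}\int_0^\infty\prod_{j\ne i}(r+sy_j)\,e^{-r}\,dr.\tag{12}$$
Let $s>0$ and substitute $r=sv$. Then $\Psi_{i'}/\Psi_i$ is the expectation of the nondecreasing function $(v+y_i)/(v+y_{i'})$ under the law with density proportional to $e^{-sv}\prod_{j\ne i}(v+y_j)$. This law decreases stochastically in $s$. Since $\Psi_i(0)=1$, the first claim follows.

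Next, $\operatorname{ave}_i\mathrm u_j(y^{(i)})=\mathrm u_j(y)$ and $\operatorname{ave}_iy_i\,\mathrm u_j(y^{(i)})=\mathrm u_{j+1}(y)$. Inserting these into (1) gives $\operatorname{ave}_ix_{gi}\Psi_{gi}=M_g'+R_g$. The product rule yields (7). ∎

**Proof of Lemma 2.2.** A. Give $\mathcal I$ the probability weights proportional to $\Psi_I(s)$, and let $\rho(s)$ be the resulting probability of $B$. This is a product law. By Lemma 2.1 its factors decrease stochastically in $s\ge0$, so $\rho'\le0$.

Under a product law on a product of chains, nondecreasing functions are nonnegatively correlated [6]. Apply this to $1_B(I)$ and $x_I-t$, and use (7):
$$H(s):=\operatorname*{ave}_I1_B(I)(x_I-t)e^{-st}\Psi_I(s)\ \ge\ \rho(s)M'(s).$$
We have $M(0)=1$, and $M$ decays exponentially because $t>a_+$. Integration by parts gives
$$F_B=\rho(0)+\int_0^\infty H\ \ge\ \rho(0)+\int_0^\infty\rho M'=-\int_0^\infty\rho'M\ \ge0,$$
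$$-\frac{\partial F_B}{\partial t}=\int_0^\infty(\rho M+sH)\ \ge\ \int_0^\infty\rho\,(sM)'=-\int_0^\infty\rho'sM\ \ge0.$$

B. Continuity is clear. By Lemma 2.1 and reflection, $Z_I^{>}$ is nonincreasing and $Z_I^{<}$ is nondecreasing in $I$. So $B:=\{I:\alpha Z_I^{>}<\beta Z_I^{<}\}$ is an increasing set. Formula (2) can be written as
$$\varphi_{\alpha,t}=\operatorname*{ave}_I1_{B^c}(I)+\alpha F_B-(1-\alpha)F^*,\qquad F^*:=\operatorname*{ave}_I1_{B^c}(I)\big(1-(x_I-t)Z_I^{<}\big).\tag{13}$$
By Part A and reflection, $F^*$ is nonnegative and nondecreasing in $t$. So for fixed $B$, the expression (13) is nondecreasing in $\alpha$ and nonincreasing in $t$.

The set $B$ is monotone in each of $\alpha$ and $t$, so it changes only finitely often when one of them varies. Continuity now gives both monotonicity claims. Finally, (2) tends to $0$ as $\alpha\to0$ and to $1$ as $\alpha\to1$, so it lies in $[0,1]$. ∎

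**Proof of Lemma 2.3.** We have $n^2w\le\sum_j(v_j-a)^2\le n^2(\bar v-a)$, and
$$E[\omega(\Gamma);\Gamma>2n]\le E\,e^{\Gamma/12+5(\Gamma-2n)/12}=2^ne^{-5n/6}\le1.$$
If $r\ge s(\bar v-a)$, then all factors of $\Pi$ are nonnegative. The inequality $\log(1+y)\le y-y^2/(2+2|y|)$ gives
$$\Pi(s,r)\le\exp\Big(-\frac{s^2n^2w}{2r(r+sn)}\Big)\le1.$$
This implies (8) for $r\le2n$. For $r>2n$, use $\Pi\le1$ and $r\ge sw$.

For $s>1/4$, (9) follows from (8). So let $s\le1/4$, and let $A:=\{n/2\le\Gamma\le2n\}$.

On $A$ the indicator in $\Pi$ is $1$, and $|s(v_j-\bar v)/\Gamma|\le2s\le1/2$. Taylor's formula gives
$$|\log\Pi(s,\Gamma)+ws^2/2|\le Cws^2\,(s+|\Gamma/n-1|).$$
By (8), the contribution of $A$ to (9) is therefore at most $Cws^2(s+n^{-1/2})e^{-ws^2/12}$. Since $w\le n$, we have $ws^2n^{-1/2}\le s\sqrt{ws^2}$, so this contribution is at most $Cse^{-ws^2/24}$.

On $A^c$ we use $1-e^{-ws^2/2}\le ns$ and $1-\Pi\le2y$, where $y:=sn^{3/2}/\Gamma$. The latter inequality is trivial for $y\ge1/2$, and otherwise it follows from $\log\Pi\ge-y^2$. For $n\ge2$, Chernoff's bound for the gamma laws with shapes $n$ and $n-1$ gives $E[1+1/\Gamma;A^c]\le Ce^{-2cn}$ for some $c>0$. So $A^c$ contributes at most $Cse^{-cn}\le Cse^{-cws^2}$. ∎

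**Proof of Lemma 2.4.** Constants here depend only on $m$ and $\beta$. We first let $W$ be large and $|D|\le(|z|+1)\sqrt W$. Every such $D$ corresponds to a $t\in\,]a_+,b_+[$, because by Lemma 2.3 and reflection, $\hat\kappa$ has distance at least $W$ from both ends.

*Step 1: the set $B$.* Shifting the variable $r$ in (12) gives, for $s\ge0$ and $v=x_g^{(i)}$,
$$\Psi_{gi}(s)=e^{s\bar v}\,E\,\Pi(s,\Gamma).\tag{14}$$
Deleting one observation from a sample changes its $\bar v$ and its $w$ by at most $1$ each. Let $D_I$ and $W_I$ be the values of $D$ and $W$ after deleting the observations in $I$, keeping the factors $n_g^{-2}$. They differ from $D$ and $W$ by at most $m$.

By (8), (9), (14), reflection, and telescoping of the product over $g$,
$$\big|e^{-st}\Psi_I(s)-e^{sD_I-W_Is^2/2}\big|\le C|s|\,e^{sD_I-cW_I\langle s\rangle}\qquad(s\in\mathbb R).$$
The right hand side has integral $O(1/W)$, while the Gaussian term has integral of exact order $W^{-1/2}$. Hence, uniformly in $I$,
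$$\frac{Z_I^{<}}{Z_I^{<}+Z_I^{>}}=\Phi\big(-D/\sqrt W\big)+O(W^{-1/2}).$$
So we can fix $C_1$ such that this ratio exceeds $\alpha$ for all $I$ when $D=z\sqrt W-C_1$ and $W$ is large. Then $B=\mathcal I$ in (13), and $\varphi_{\alpha,t}=\alpha F_{\mathcal I}$.

*Step 2: the size of $F_{\mathcal I}$.* By (7),
$$F_{\mathcal I}=\sum_g\int_0^\infty e^{-st}R_g(s)\prod_{g'\ne g}M_{g'}(s)\,ds.$$
Fix $g$ with $\bar x_g>a_g$, since otherwise $R_g=0$. Substitute $r=s(\bar x_g-a_g)$. Then $R_g(s)\,ds$ becomes $e^{s\bar x_g}\Pi(s,r)$ times the law of $\Gamma$, where $\Pi$, $\omega$ and $\Gamma$ now refer to the full sample $x_g$.

Bound this $\Pi$ by (8), and each $M_{g'}$ by (8) and (14). With $s:=\Gamma/(\bar x_g-a_g)\ge\Gamma/n_g$, the $g$th integral is at most
$$C\,E\Big[\omega(\Gamma)\exp\big(s(D+2m)-W\langle s\rangle/12\big)\Big].$$
For large $W$ the exponent is at most $C-s\sqrt W$. Splitting at $\Gamma=2n_g$ and using $n_g\ge2$, we obtain the bound
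$$C\big((1+\sqrt W/n_g)^{-n_g}+e^{-2\sqrt W}\big)\le C/W.$$

This proves the first claim for $D=z\sqrt W-C_1$. Monotonicity in $t$ extends it to all smaller $D$. The second claim follows by reflection. ∎

**Proof of Lemma 2.5.** A. The derivative of $N$ with respect to the value of one observation is the integral of $|\lambda|$ times an almost everywhere positive function.

Let $j$ be the counts of the $n-1$ retained observations. Both $Z^{>}$ and $nJ^{>}(j)$ are symmetric multi-affine functions of their values. When all these values equal $v\ne0$, both equal $((1-v/a)^n-1)/v$. Such functions are determined by their diagonals, so $Z^{>}=nJ^{>}(j)$. By reflection, $Z^{<}=nJ^{<}(j)$.

Now (10) and (11) follow from (2), using $\sum_yk_yh_yL_{k-e_y}=L_k'$ and
$$\min\{\alpha J^{>},\beta J^{<}\}=\alpha J^{>}-N^+=\beta J^{<}-N^-.$$

B. Let $k:=j+e_1$. Then $L_k(-1/b)=0$. Also $N(k-e_y)\ge N(j)$, strictly if $h_y<b$. So if $N(j)\ge0$, then (11) equals $1$.

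If $N(j)<0$, increase $\alpha$ to a value at which $N(j)$ is still negative but $N(k-e_y)>0$ whenever $h_y<b$. There (11) is less than $1$, and by Lemma 2.2 B the same holds at the original $\alpha$. The second equivalence follows by reflection. ∎

**Proof of Lemma 2.6.** Call the cells other than $1$ and $3$ *middle cells*. A *line* is the set of all count vectors with given middle counts. Its points $k^0,\dots,k^l$ are indexed by the count of cell $1$. By Lemma 2.5, each line has an index $i_0$ such that $\varphi^h(k^i)=0$ for $i<i_0$ and $\varphi^h(k^i)=1$ for $i>i_0$.

Give the middle cells the probabilities $\varepsilon,\varepsilon^{n+1},\varepsilon^{(n+1)^2},\dots$. Then different lines have probabilities of different orders as $\varepsilon\to0$. Split the remaining mass between cells $1$ and $3$ in proportions tending to $p$ and $1-p$.

Among the lines on which the two tests differ, take the most probable one. The power difference, divided by the probability of this line, tends to
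$$f(p):=\sum_{i=0}^l(\tilde\varphi-\varphi^h)(k^i)\binom li p^i(1-p)^{l-i}.$$
We may choose the split so that $h\cdot q=0$. This gives $f(p_0)=0$ for $p_0:=-a/(b-a)$.

The summands are nonnegative for $i<i_0$ and nonpositive for $i>i_0$, and at least two of them are nonzero. The strictly monotone likelihood ratio of the binomial family gives $f(p)<0$ for $p_0<p<1$. For such a $p$ and small $\varepsilon$, we have $h\cdot q>0$ and a negative power difference. ∎

**Proof of Lemma 2.7.** Fix a strictly positive probability vector $p$ with $h\cdot p=0$. For counts $j$, put $V(j):=\sum_yj_yh_y^2$ and $T(j):=h\cdot j-z\sqrt{V(j)}$.

Consider a sequence with $j/n\to p$ and $T(j)$ bounded. For $|v|\le n^{1/7}$,
$$\log L_j\big(v/\sqrt V\big)=v\,\frac{h\cdot j}{\sqrt V}-\frac{v^2}2+\frac{v^3\sum_yj_yh_y^3}{3V^{3/2}}+O(v^4/n).$$
By concavity of $\log L_j$, the remaining $v$ contribute less than any power of $1/n$ to the integrals $J^{<}$ and $J^{>}$. Integrating gives
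$$\frac{J^{<}}{J^{<}+J^{>}}=\Phi\Big(-\frac{h\cdot j}{\sqrt V}\Big)+\frac{\Phi'(z)\,\tau+o(1)}{\sqrt V}=\alpha-\frac{\Phi'(z)\,(T(j)-\tau+o(1))}{\sqrt V},$$
with a constant $\tau$ depending only on $p$, $h$ and $z$. So if $T(j)-\tau$ has a nonzero limit, then $N(j)$ eventually has the sign of that limit.

Next we show that every real number is the limit of $T(r)$ for some sequence with $r_+=n-2$ and $r/n\to p$. Start from $np$, rounded, and add a multiple of $e_1-e_3$ of order $\sqrt n$ to make $T(r)$ bounded. Then there are two cases.

- The group $\{h\cdot e:e\in\mathbb Z^3,\ e_+=0\}$ is dense in $\mathbb R$. Then add suitable vectors $e$ of slowly growing length.
- Otherwise there is an integer vector $e\ne0$ with $e_+=h\cdot e=0$. By Vandermonde's determinant, $\sum_ye_yh_y^2\ne0$. Since $z\ne0$, adding $O(\sqrt n)$ copies of $\pm e$ moves $T$ through any bounded range in steps of order $n^{-1/2}$.

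Choose $0<\eta<\min\{h_1-h_2,\,h_2-h_3\}$, and choose $r$ with $T(r)\to\tau-h_2-\eta$. For large $n$, the function $N$ is then negative at $r+e_2$ and $r+e_3$, and positive at $r+e_1$ and $r+2e_2-e_3$. Apply Lemma 2.5 B. ∎

## 4. The remaining proofs

**Proof of Theorem 1.1.** Part A is Lemma 2.2 B.

B. The variable $x_I$ has mean $\kappa(Q)$ and is independent of $(Z_I^{>},Z_I^{<})$. This gives the last equality in (4), with $\gamma=E_Q\min\{\alpha Z_I^{>},\beta Z_I^{<}\}$.

By Part A, $\{\underline\kappa>t\}=\{U<\varphi_{\alpha,t}\}$, and continuity in $t$ gives the rest of (4). If $a_+<\kappa(Q)<b_+$, take $t=\kappa(Q)$. If $\kappa(Q)=a_+$, let $t\downarrow a_+$. The case $\kappa(Q)=b_+$ is trivial.

C. Let $\tilde\kappa$ be better than $\underline\kappa$, and let $a_1<t<b_1$. Let $\tilde\varphi$ be $1\{\tilde\kappa\ge t\}$, averaged over $U$ and over all permutations of the sample.

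Restrict attention to laws on a finite set containing $a_1$ and $b_1$. The power of $\tilde\varphi$ is at most $\alpha$ where $\kappa<t$, and at least that of $\varphi_{\alpha,t}$ where $\kappa>t$. By continuity it is $\alpha$ where $\kappa=t$. Lemma 2.6 now gives $\tilde\varphi=\varphi_{\alpha,t}$ on all samples from this set.

The finite set was arbitrary, so the two tests agree everywhere. For $t\le a_1$ we have $P_Q(\underline\kappa\ge t)=1$, which cannot be improved. ∎

**Proof of Theorem 1.2.** A. Rescale so that $\delta=1$. We may assume that $\sigma$ exceeds any given constant, since otherwise the claim is trivial for large $C$. Write $\varphi:=\varphi_{\alpha,t}$ and $d:=\kappa(Q)-t>0$, and put
$$\xi_{gi}:=\frac{x_{gi}-\mu_g}{n_g},\qquad X_g:=\sum_i\xi_{gi},\qquad V:=\sum_{g,i}\xi_{gi}^2.$$
Each $\xi_{gi}$ is centred and ranges over an interval of length at most $1$. We have
$$D=d+X_+,\qquad W=V-\sum_gX_g^2/n_g,\qquad E_QV=\sigma^2,\qquad\operatorname{Var}_QV\le\sigma^2.$$

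*Step 1: linearization.* By the inequalities of Bernstein and Hoeffding, the event
$$A:=\{|V-\sigma^2|\le\sigma^{3/2}\text{ and }X_g^2\le n_g\sigma\text{ for all }g\}$$
satisfies $P_Q(A^c)\le Ce^{-c\sigma}$. On $A$ we have $W\ge\sigma^2/2$ and $\sqrt W=\sigma/2+V/(2\sigma)+O(1)$. Put
$$Y:=d-\frac{z\sigma}2+\sum_{g,i}\ell(\xi_{gi}),\qquad\ell(\xi):=\xi-\frac{z\xi^2}{2\sigma}.$$
Then $E_QY=d-z\sigma$, and $D-z\sqrt W=Y+O(1)$ on $A$. By Lemma 2.4 there is a constant $C_3$ such that
$$|\varphi-1\{Y>0\}|\le C/\sigma^2\qquad\text{on }A\cap\{|Y|>C_3\}.\tag{15}$$

If $d>\sigma^{5/4}$, Bernstein's inequality gives $P_Q(Y\le C_3)\le e^{-c\sqrt\sigma}$. Then $E_Q\varphi\ge1-C/\sigma^2$, and we are done. So let $d\le\sigma^{5/4}$.

*Step 2: a law in the hypothesis.* Tilt the joint law of the data by a density proportional to $e^{-\lambda Y}$. The result corresponds to a member $Q^\lambda$ of our model with the same null sets as $Q$, and
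$$\frac{d}{d\lambda}\kappa(Q^\lambda)=-\operatorname{Cov}_\lambda(X_+,Y).$$
Let $0\le\lambda\le\sigma^{-1/2}$. As $\sigma\to\infty$, the tilting density of each single observation and the slope of $\ell$ on $[-1,1]$ tend uniformly to $1$. Write the covariance of two functions of one observation as half the expected product of their increments between two independent copies. This shows that $\operatorname{Cov}_\lambda(X_+,Y)$ and $\operatorname{Var}_\lambda Y$ lie between $0.9\,\sigma^2$ and $1.1\,\sigma^2$.

Hence there is a $\lambda$ with $\kappa(Q^\lambda)=t$ and $0<0.9\,\lambda\sigma^2\le d$. In particular $2\lambda\le\sigma^{-1/2}$. Taylor's formula gives
$$\log E_Qe^{-\lambda Y}\le z\lambda\sigma-0.35\,\lambda^2\sigma^2\le z^2,\qquad\log E_Qe^{-2\lambda Y}\le C\sqrt\sigma.\tag{16}$$

*Step 3: the power loss.* By (4), the power of $\varphi$ at $Q^\lambda$ is exactly $\alpha$. So $E_Q[(\tilde\varphi-\varphi)e^{-\lambda Y}]\le0$, and therefore
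$$E_Q(\tilde\varphi-\varphi)\le E_Q\big[(\tilde\varphi-\varphi)(1-e^{-\lambda Y})\big]\le E_Q\big[\,|1\{Y>0\}-\varphi|\;|1-e^{-\lambda Y}|\,\big].$$
We split the last expectation into three parts.

- By (16) and the Cauchy–Schwarz inequality, $A^c$ contributes at most $Ce^{C\sqrt\sigma-c\sigma/2}\le C/\sigma^2$.
- By (15) and (16), $A\cap\{|Y|>C_3\}$ contributes at most $C/\sigma^2$.
- The event $\{|Y|\le C_3\}$ contributes at most $C\lambda\,P_Q(|Y|\le C_3)$.

For the last part we use the nonuniform Berry–Esseen theorem [4]. It states that the distribution function of a standardized sum of independent variables differs from $\Phi$ at $y$ by at most an absolute constant times $(1+|y|)^{-3}$ times the third order Lyapunov ratio. For $Y$ this ratio is $O(1/\sigma)$. Hence
$$\lambda\,P_Q(|Y|\le C_3)\le C\,\frac d{\sigma^2}\cdot\frac1{\sigma\,(1+d/\sigma)^3}\le\frac C{\sigma^2}.$$

B. The claim is trivial for $t\le a_+$. Otherwise apply Part A to the test $1\{\tilde\kappa>t'\}$ at $t'<t$, use (4), and let $t'\uparrow t$. ∎

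**Proof of Theorem 1.3.** A. By continuity, the competitor has power $\alpha$ wherever $h\cdot q=0$. Fix any conditional law of the cell given its $h$-value. In the resulting submodel, the competitor is equivalent to a test based on the $h$-values alone. By Lemma 2.6, that test is $\varphi^h$. These submodels exhaust the model.

B. In each of these submodels, the conditional sign test is uniformly most powerful unbiased [9, Sections 4.4 and 4.9]. Hence it is so in the whole model. By Part A it has the same power as $\varphi^h$.

C. By Part A, it suffices to show that $\varphi^h$ is not uniformly most powerful unbiased. Choose cells $1,2,3$ with $\max h=h_1>h_2>h_3=\min h$ and $h_2\ne0$.

Every unbiased test for these three cells extends to an unbiased test for $\mathcal X$: replace each other observation at random by cell $1$ or $3$, preserving the expectation of $h$. So we may assume $\mathcal X=\{1,2,3\}$.

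By (4), the power of $\varphi^h$ is $\alpha+(h\cdot q)\gamma(q)$, where $\gamma$ is continuous and positive on the closed simplex. Suppose first that $h_2<0$. Take $r$ from Lemma 2.7, write $q^r:=\prod_yq_y^{r_y}$, and put $\gamma_1(q):=q^r(h_3q_3-h_2q_2)$. Then
$$(h\cdot q)\,\gamma_1(q)=q^r\big(-h_1h_2\,q_1q_2+h_3^2\,q_3^2+h_1h_3\,q_1q_3-h_2^2\,q_2^2\big).$$
The first two coefficients are positive and the last two are negative. By Lemma 2.7, for small $\varepsilon>0$ we can therefore change four values of $\varphi^h$, staying within $[0,1]$, to obtain a test with power
$$\alpha+(h\cdot q)\big(\gamma(q)+\varepsilon\gamma_1(q)\big).$$
This test is unbiased for small $\varepsilon$. The function $\gamma_1$ is positive at some point with $h\cdot q>0$, and there the new test is more powerful than $\varphi^h$.

The function $\gamma_1$ is also positive at some point with $h\cdot q<0$. So the case $h_2>0$ follows by reflection. ∎

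**Proof of Theorem 1.4.** We first show that the continuous function $s\mapsto\varphi^{h^s}(k)$ is nondecreasing. By (10), observations with value $0$ may be discarded. If none remain, the function is constantly $\alpha$.

For $s\le1/2$, the remaining values are the indicators of cell $01$, minus $t:=1-s$. So Theorem 1.1 A applies.

For $s\ge1/2$, divide $h^s$ by $s$. The cells $01,11,10$ then have the values $1$, $1-1/s$, $-1$, and each $N(k-e_y)$ is nondecreasing in $s$. As long as $N(k-e_y)\le0$ for all occupied $y\in\{01,11\}$, formula (10) reads
$$\varphi^{h^s}(k)=\alpha L_k(1)+k_{10}\,N(k-e_{10})^+.$$
For larger $s$, Lemma 2.5 A gives $N(k-e_y)\ge0$ for all occupied $y\in\{11,10\}$, and (11) reads
$$\varphi^{h^s}(k)=1-\beta L_k(-1)-k_{01}\,N(k-e_{01})^-.$$
Both expressions are nondecreasing in $s$, which proves the monotonicity. As in (4), it follows that
$$P_q(\overline S<s)=P_q(\overline S\le s)=E_q\varphi^{h^s}\qquad(0<s<1).$$

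B. If $0<S(q)<1$, then (6) and continuity in $s$ give $h^{S(q)}\cdot q=0$. So (4) gives the claim for $\overline S$. The claim for $\underline\Delta$ is Theorem 1.1 B.

A. The extreme parameter values are treated as in Theorem 1.1 B. So $\underline\Delta$ and $\overline S$ are $\beta$-confidence bounds for $\Delta(q)$ and $S(q)$, and hence also in the latent class model.

Let $\tilde S$ be a better bound than $\overline S$ in that model. Since $S(q)$ is attained, $\tilde S$ is also a valid and better bound for $S(q)$. For $0<s<1$, the test $1\{\tilde S\le s\}$ has power at most $\alpha$ where $h^s\cdot q<0$, and by continuity where $h^s\cdot q=0$. Theorem 1.3 A now gives $P_q(\tilde S\le s)=P_q(\overline S\le s)$ for every $q$. For $s\ge1$ the latter probability is $1$. So $\overline S$ is admissible. The proof for $\underline\Delta$ is the same.

C. The competitors are valid for $\Delta(q)$ and $S(q)$, as in Part A. Fix the conditional law of the cell given its score to be that under $q$. Apply Theorem 1.2 A to the tests $1\{\tilde\Delta>t'\}$ and $1\{\tilde S<s'\}$, noting that $\delta\le2/n$, and let $t'\uparrow t$ and $s'\downarrow s$. The cases $n=1$, $t\le-1$ and zero variance are trivial. ∎
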